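# Minimax Rank Testing for Matrix-Valued Data with Arbitrary Row and Column Covariances

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many observations, and how strong a signal, are needed to test whether the mean of Gaussian $q\times p$ matrices, $q\ge p$, has rank at most $K$. The row and column covariances are unknown and unrestricted, and no sparsity or singular value gap is assumed. Signal strength is measured by the population version of the minimum discrepancy criterion. If $np\le q$, no test has nontrivial worst-case power. If $np\ge q+p$, the minimax separation for fixed $K$ is of order $\{pq/(1-q/(np))\}^{1/2}$, and it is attained by tests with finite-sample level. In particular, two square matrices of any size attain the same rate as when the covariance is known. The main tool is a new statistic built from the log-determinant of a matrix pencil, which removes both covariances without estimating them. We also find the exact sample size at which uniformly consistent tests begin to exist, for $n\ge3$ or $K=0$, and the exact asymptotic minimax power for $K=0$.

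## 1 Introduction

Images, spatial fields and multichannel recordings are naturally stored as matrices. Their rows and columns are often strongly correlated, and few replicates may be available. For example, Cui, Li, Li and Xue (2024) detect objects in surveillance video by testing the rank of a mean matrix. They use windows of five or ten frames, each with thousands of pixels.

For vectors, the cost of an unknown covariance is well understood. The test of Hotelling (1931) adapts to every covariance matrix, but needs more observations than coordinates. Bai and Saranadasa (1996) showed that its efficiency falls by the factor $\sqrt{1-\gamma}$ when the ratio of dimension to sample size tends to $\gamma$. They, and Chen and Qin (2010), proposed unweighted statistics that avoid this restriction under conditions on the covariance spectrum.

For matrices, covariance-weighted rank tests go back to Anderson (1951), who assumed one covariance factor known, and to the minimum discrepancy test of Cragg and Donald (1997). Chen and Fang (2019) treat the composite null of rank at most $K$ in fixed dimension. In high dimension, Carpentier and Nickl (2015) and Thépaut and Verzelen (2021) study low-rank detection and spectral functionals under white noise. Touloumis, Tavaré and Marioni (2015) test linear hypotheses on a mean matrix with an unweighted statistic.

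Cui et al. (2024) analyze the minimum discrepancy statistic for identity covariance and dimensions $o(n^{1/4})$. For larger matrices they replace it by an unweighted statistic. Their guarantee for that statistic is asymptotic in $n$, and requires sparse singular vectors and a covariance with no dominant eigenvalues. This leaves open whether the covariance-weighted problem can be solved in high dimension, and from how many matrices.

One could try to insert the maximum likelihood estimator of the Kronecker covariance. Its existence thresholds were found by Drton, Kuriki and Hoff (2021) and Derksen and Makam (2021). Its accuracy is studied by Franks, Oliveira, Ramachandran and Walter (2021) and, for tensors, by He and Cheng (2026). At the smallest sample sizes considered here, however, this estimator need not exist or be unique.

We answer both questions. Our main result, Theorem 3, gives the minimax separation up to constants for every fixed $K$ and every $(n,p,q)$ with $n\ge q/p+1$. Theorem 1 shows that testing is impossible for $n\le q/p$, so at most one sample size lies between the two ranges. Theorem 4 gives the exact limiting power for $K=0$. To our knowledge, these are the first minimax results for testing the mean or its rank with both Kronecker factors unrestricted.

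Section 2 gives the model and notation. Section 3 presents the tests and the theorems, and Section 4 concludes. All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Background

We observe
$$X_i=\Pi+A\mathcal Z_iB,\qquad i=1,\dots,n,$$
where $\Pi$ is $q\times p$, $n\ge2$ and $q\ge p>K\ge0$. The following assumption is in force throughout.

**A1.** The $\mathcal Z_i$ are independent with independent standard normal entries. The matrices $A$ and $B$ are invertible and otherwise arbitrary. All of $\Pi,A,B$ are unknown.

The covariance of $\operatorname{vec}(X_i)$ is $\Sigma=B^\top B\otimes AA^\top$. The null hypothesis is $H_0:\operatorname{rank}(\Pi)\le K$. Put $M=\sqrt n\,A^{-1}\Pi B^{-1}$ and
$$D_K(M)=\sum_{k>K}\sigma_k^2(M)=\min_{\operatorname{rank}(\Pi')\le K}n\operatorname{vec}(\Pi-\Pi')^\top\Sigma^{-1}\operatorname{vec}(\Pi-\Pi').$$
This is the minimum discrepancy criterion evaluated at the true mean and covariance. For $p=1$ it is the noncentrality parameter of Hotelling's test.

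For $0<\alpha<1/2$, define the minimax power and the minimax separation by
$$\beta_\alpha(\rho)=\sup_\varphi\ \inf_{D_K(M)\ge\rho}E\varphi,\qquad \rho_\alpha=\inf\{\rho:\beta_\alpha(\rho)\ge1-\alpha\}.$$
The supremum is over tests with $E\varphi\le\alpha$ for all $A,B$ and all null $\Pi$. The infimum in $\beta_\alpha$ also ranges over all $A,B$.

An orthogonal transformation of the sample turns the data into
$$Y=A(M+Z_0)B,\qquad W_j=AZ_jB,\quad j=1,\dots,n-1,\tag{2.1}$$
where $Y=\sqrt n\,\bar X$ and the $Z_j$ are independent standard Gaussian matrices. We call the $W_j$ residual matrices.

### 2.2 Notations

Singular values $\sigma_k$ and eigenvalues $\lambda_k$ are in decreasing order. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\preceq$ is the Loewner order. The orthogonal projection onto a subspace $F$ is $P_F$. We write $\Phi$ for the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Unless stated otherwise, positive constants $c,C$ depend only on $K$ and on the error probability $\alpha$ or $\epsilon$. Finally,
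$$r=np-q,\qquad \psi=\sqrt{\frac{pq}{1-q/(np)}}\quad\text{when }r>0.$$

## 3 Methodology

Section 3.1 identifies the sample sizes at which testing is possible. Sections 3.2 and 3.3 construct tests for small and large $r/p$. Section 3.4 shows that they are optimal.

### 3.1 The Sample Size Threshold

**Theorem 1.**

1. *If $np\le q$, then $\beta_\alpha(\rho)=\alpha$ for all $\alpha$ and $\rho$.*
2. *If $(n-1)p<q-K$, then $\rho_\alpha=\infty$ for all $\alpha$ below a positive number depending on $(n,p,q,K)$.*
3. *If $(n-1)p\ge q$, or if $n\ge3$ and $(n-1)p\ge q-K$, then $\rho_\alpha<\infty$ for all $\alpha$.*

Thus, for $n\ge3$ or $K=0$, both error probabilities can be made uniformly small by a strong enough signal if and only if $(n-1)p\ge q-K$. Parts 1 and 2 concern all tests, and they hold even if $B$ is known.

Our tests begin by spending residual matrices to remove rows. Let $p\le a\le q$, and take $q-a$ columns from the first $\lceil(q-a)/p\rceil$ residual matrices. Let $L$ be an $a\times q$ matrix whose rows are an orthonormal basis of the orthogonal complement of these columns. Multiply $Y$ and the unused residual matrices on the left by $L$.

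**Lemma 1.** *Conditionally on the residual matrices that were used, the new data follow (2.1) with $a$ rows and a standardized mean $M'$ of rank at most $\operatorname{rank}(M)$. With probability at least $1-\epsilon$,*
$$D_K(M')\ge c\,(a/q)\,D_K(M).$$

### 3.2 The Pencil Test and Its Property

Suppose $q=p$ and only one residual matrix $W$ is available. For $0<\eta\le1/4$, define
$$F_\theta=\log|\det(Y\sin\theta+W\cos\theta)|,\qquad T_\eta=\frac4\pi\int_{\pi/4}^{\pi/2}F_\theta\,d\theta-\frac1\eta\int_0^\eta F_\theta\,d\theta.$$
The covariance enters $F_\theta$ only through the additive constant $\log|\det(AB)|$, which cancels in $T_\eta$. The statistic can be computed from the eigenvalues of $W^{-1}Y$.

**Theorem 2.** *Let $q=p$ and $\Lambda=\log(1/\eta)$. The law of $T_\eta$ depends only on the singular values of $M$. There is an absolute constant $C$ such that:*

1. $\operatorname{Var}(T_\eta)\le C\Lambda$ *for all $p$ and $M$;*
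2. $ET_\eta\le K(\Lambda+C)$ *if* $\operatorname{rank}(M)\le K$;
3. $ET_\eta\ge(K+1)(\Lambda-C)$ *if* $D_K(M)\ge C(K+1)\Lambda\eta^{-2}p$.

The pencil test rejects when $T_\eta>(K+\frac12)\Lambda$. If $\Lambda\ge4C(K+1)$, Chebyshev's inequality bounds both error probabilities by $16C/\Lambda$. So $\eta$ can be chosen from $K$ and $\alpha$ alone, and the test detects $D_K(M)$ of order $p$.

Two effects make this work. First, a strong singular value adds about $\Lambda$ to the mean, however large it is, so the nuisance under the null has bounded influence. Second, averaging over $\theta$ makes the variance bounded in $p$, although a single $F_\theta$ has variance of order $\log p$ when $M=0$.

*Remark.* For $K=0$ the null law is free of parameters, and exact critical values can be simulated. Determinants of randomly perturbed matrices were used to test the rank of a volatility process, in fixed dimension, by Jacod and Podolskij (2013).

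### 3.3 The Plug-in Test and Its Property

With more residual matrices we can standardize the data approximately. Algorithm 1 estimates $(B^\top B)^{-1}$ up to scale. It solves one linear matrix inequality and then takes two steps of the flip-flop iteration of Dutilleul (1999) on fresh data. The first step rests on an expansion property of Gaussian matrices, an idea used for the likelihood estimator by Franks et al. (2021).

**Algorithm 1.** Input: a residual matrix $W_0$, three further disjoint groups $I_1,I_2,I_3$ of residual matrices with sizes $m_1,m_2,m_3$, and a constant $C_1$. Let $V_j$ be the first $\lceil p/2\rceil$ rows of $W_j$.

- *Step 1.* Let $\Omega_1\succeq I$ have least Frobenius norm subject to $m_1^{-1}\sum_{j\in I_1}V_j\Omega_1V_j^\top\preceq C_1V_0\Omega_1V_0^\top$. If there is no solution, put $\Omega_1=I$.
- *Step 2.* Put $S_1=m_2^{-1}\sum_{j\in I_2}V_j\Omega_1V_j^\top$.
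- *Step 3.* Output $\Omega=(m_3^{-1}\sum_{j\in I_3}V_j^\top S_1^{-1}V_j)^{-1}$.

**Lemma 2.** *For $\epsilon,\xi\in(0,1)$ there are $C_1,m_1,m_2,m_3$, depending only on $\epsilon$ and $\xi$, such that with probability at least $1-\epsilon$,*
$$(1-\xi)\kappa I\preceq B\Omega B^\top\preceq(1+\xi)\kappa I\quad\text{for some }\kappa>0.$$

Use $m$ further residual matrices to form $S=(mp)^{-1}\sum_jW_j\Omega W_j^\top$, and reserve one more, $W$. Put
$$\tilde Y=S^{-1/2}Y\Omega^{1/2},\qquad \tilde W=S^{-1/2}W\Omega^{1/2},\qquad U=\sum_{k>K}\lambda_k(\tilde Y^\top\tilde Y-\tilde W^\top\tilde W).$$
Subtracting $\tilde W^\top\tilde W$ centers the noise exactly, even though the standardization is inexact.

**Proposition 1.** *There are constants $C_2\ge1$ and $C$ with the following property. If at least $C_2q/p$ residual matrices are available, the group sizes can be chosen so that the test rejecting for $U>C\sqrt{pq}$ has level $\epsilon$. Its power is at least $1-\epsilon$ when $D_K(M)\ge17C\sqrt{pq}$.*

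### 3.4 Minimax Separation and Power

**Theorem 3.** *There are constants $c,C>0$, depending only on $K$ and $\alpha$, such that whenever $(n-1)p\ge q$,*
$$c\sqrt{\frac{pq}{1-q/(np)}}\ \le\ \rho_\alpha\ \le\ C\sqrt{\frac{pq}{1-q/(np)}}.$$
*The upper bound is attained by the reduction of Lemma 1 followed by the pencil test or the plug-in test. The lower bound holds even if $B$ is known.*

With known covariance, separation of order $\sqrt{pq}$ is necessary, since the problem contains Gaussian signal detection in dimension $(p-K)(q-K)$. Hence an unknown covariance costs only a constant factor once $np\ge2q$. This includes $n=2$ for square matrices. As $n$ decreases to $q/p+1$, the separation grows to order $q$.

The frames in the first example of Cui et al. (2024) have $q=95$ and $p=61$. Theorem 3 applies from $n=3$. At that sample size the Kronecker likelihood with unknown mean is still unbounded (Drton et al., 2021, Theorem 1.6).

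*Remark.* Suppose the eigenvalues of $\Sigma$ are bounded above and below and $np\ge2q$. Then our separation has the same order as the local alternatives of the oracle statistic of Cui et al. (2024). For other $\Sigma$, their Euclidean criterion and $D_K$ define different problems. In particular, Theorem 1 does not rule out their test under their assumptions when $np\le q$.

For detecting a nonzero mean, the constant can also be found.

**Theorem 4.** *Let $K=0$, $n\to\infty$, $q\to\infty$ and $q/(np)\to\gamma\in[0,1)$, with $1\le p\le q$ otherwise arbitrary. For every $\delta>0$,*
$$\beta_\alpha\big(\delta\sqrt{2pq}\big)\to\Phi\big(\delta\sqrt{1-\gamma}-z_\alpha\big).$$

With known covariance the limit is $\Phi(\delta-z_\alpha)$. In this regime, oracle power is therefore attainable exactly when $q/(np)\to0$. For $p=1$ the formula is the power that Bai and Saranadasa (1996) obtained for Hotelling's test.

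## 4 Conclusion

For rank testing with an unrestricted Kronecker covariance, the relevant ratio is $q/(np)$ rather than $pq/n$. Testing is impossible when this ratio is at least one. From $n=q/p+1$ onward, the optimal separation is the known-covariance rate divided by $\sqrt{1-q/(np)}$.

The results assume Gaussian noise. The finite-sample constants are not optimized, their dependence on $K$ is not claimed to be sharp, and no numerical study is included. We have not determined the rate for the single value of $n$, if any, with $q/p<n<q/p+1$. Theorem 1 also leaves open the case $n=2$, $p<q\le p+K$.

## Appendix

We use two standard bounds (see Vershynin, 2018, Chapters 4, 6 and 7). Let $G,G_1,\dots,G_m$ be independent standard Gaussian $a\times b$ matrices. Each bound holds with probability at least $1-\epsilon$.

**(G1)** For fixed nonzero $H\succeq0$ and $x=a\|H\|/(m\operatorname{tr}H)$,
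$$\Big\|m^{-1}\sum_jG_jHG_j^\top-(\operatorname{tr}H)I\Big\|\le C_\epsilon(\sqrt x+x)\operatorname{tr}H.$$
In particular, $\|G\|^2\le C\max(a,b)$.

**(G2)** $GG^\top\succeq cbI$ if $a\le\lceil b/2\rceil$, or if $a\le\min(b,K+1)$.

The first follows from Bernstein's inequality and a net of the sphere. The second follows from the smallest singular value bound for large $b$, and from almost sure nonsingularity in the finitely many remaining cases. When a fixed number of such events are intersected, we reduce $\epsilon$ without comment.

### A.1 Proof of Lemma 1

The selected columns form a matrix $A\tilde Z$, where $\tilde Z$ has independent, identically distributed, nondegenerate centered Gaussian rows. Since $LA\tilde Z=0$, the row space of $LA$ is a uniformly distributed $a$-dimensional subspace. Write $LA=A'Q^\top$, with $A'$ invertible and $Q^\top Q=I_a$. Then $LY=A'(Q^\top M+Q^\top Z_0)B$, and similarly for the unused residual matrices. This proves the first claim, with $M'=Q^\top M$.

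For a standard Gaussian $q\times a$ matrix $G$, the projection $QQ^\top$ has the law of $G(G^\top G)^{-1}G^\top\succeq GG^\top/\|G\|^2$. By (G1), it suffices to show that $D_K(G^\top M)\ge caD_K(M)$ with high probability.

By rotation invariance, $D_K(G^\top M)$ has the law of $f(\sum_i\sigma_i^2g_ig_i^\top)$. Here $\sigma_i=\sigma_i(M)$, the $g_i$ are independent $\mathcal N(0,I_a)$, and $f(S)=\sum_{k>K}\lambda_k(S)$. By Ky Fan's minimum principle, $f$ is concave and increasing.

Assume $\tau=D_K(M)/(K+1)>0$, and put $x_i=\min(\sigma_i^2/\tau,1)$. Then $\sum_i x_i\ge K+1$. Indeed, either $x_1=\dots=x_{K+1}=1$ or $\sum_{i>K}x_i=K+1$. So $x$ dominates a point of $[0,1]^p$ with coordinate sum $K+1$. Such a point is a convex combination $\sum_Iw_I\mathbf 1_I$ of indicators of sets of size $K+1$. Therefore
$$f\Big(\sum_i\sigma_i^2g_ig_i^\top\Big)\ge\tau\sum_Iw_I\,\lambda_{K+1}\Big(\sum_{i\in I}g_ig_i^\top\Big).$$
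By (G2), each eigenvalue on the right is at least $ca$ with probability $1-\epsilon$. By Markov's inequality, the sets for which this fails have total weight at most $1/2$ with probability $1-2\epsilon$. ∎

### A.2 Proof of Theorem 2

All constants in this subsection are absolute. For a standard Gaussian $p\times p$ matrix $G$ and a standard normal $g$, put
$$h(M)=E\log|\det(M+G)|,\qquad \ell(x)=E\log|x+g|.$$
The logarithm of the modulus of a nonzero polynomial is square integrable under Gaussian laws, so these functions are finite and smooth. Also, $h$ depends only on the singular values of $M$.

Gaussian integration by parts gives $\ell''=1-x\ell'$ and $\ell'(0)=0$. Hence $\ell'(x)=e^{-x^2/2}\int_0^xe^{t^2/2}dt$, and for $x\ge0$,
$$\frac{cx}{1+x^2}\le\ell'(x)\le\frac{Cx}{1+x^2},\qquad \big|\ell(x)-\tfrac12\log(1+x^2)\big|\le C.\tag{A.1}$$

Let $M=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$ with nonnegative entries in any order. Fix $i$ and move that index to the last position. Write
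$$X=M+G=\begin{pmatrix}N&x\\y^\top&\sigma_i+g\end{pmatrix},\qquad s=\sigma_i+g-y^\top N^{-1}x,\qquad w^2=1+\|N^{-1}x\|^2.$$
Then $\det X=s\det N$. Given $(N,x)$, we have $s\sim\mathcal N(\sigma_i,w^2)$. The law of $(N,x)$ does not involve $\sigma_i$, so
$$h(M)=E\,\ell(\sigma_i/w)+\text{terms not depending on }\sigma_i.\tag{A.2}$$

For a fixed unit vector $u$, we have $P(\|N^{-1}u\|>t)\le1/t$ (Sankar, Spielman and Teng, 2006). To see this, rotate $u$ to the first coordinate vector. Then $1/\|N^{-1}u\|$ is the distance from the first row to the span of the others. Given the other rows, this is the modulus of a normal variable with variance one. Conditioning on $x$ now gives, uniformly in $M$,
$$P(w>t\sqrt p)\le2/t,\qquad\text{and hence}\qquad E\log(1+w^2/p)\le C.\tag{A.3}$$

The next lemma is the key estimate.

**Lemma 3.** $\|\nabla h(M)\|_F\le C$ *for all $p$ and $M$.*

*Proof.* By orthogonal invariance we may take $M$ diagonal. Conjugation by diagonal sign matrices shows that the gradient is then diagonal. By (A.1) and (A.2), its entries satisfy
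$$0\le\partial_ih\le C\,E\frac{\sigma_i}{\sigma_i^2+w^2}.$$

Put $f^2=1+\|N^{-1}\|_F^2$. For $t>0$,
$$E(e^{-tw^2}\mid N)=e^{-t}\prod_k\{1+2t\sigma_k^2(N^{-1})\}^{-1/2}\le(1+2tf^2)^{-1/2}.\tag{A.4}$$
For $\sigma_i>0$ it follows that
$$E\Big(\frac{\sigma_i}{\sigma_i^2+w^2}\,\Big|\,N\Big)\le\sigma_i\int_0^\infty e^{-t\sigma_i^2}(2tf^2)^{-1/2}dt=\frac{\sqrt{\pi/2}}f.$$
The left side is also at most $1/\sigma_i$. By Jensen's inequality,
$$(\partial_ih)^2\le C\,E(\sigma_i^2+f^2)^{-1}.\tag{A.5}$$

Let $R_i$ be the squared norm of the $i$th column of $X^{-1}$, divided by $\|X^{-1}\|_F^2$. Then $\sum_iR_i=1$. Block inversion gives
$$X^{-1}=\begin{pmatrix}N^{-1}&0\\0&0\end{pmatrix}+\frac1s\begin{pmatrix}-N^{-1}x\\1\end{pmatrix}\begin{pmatrix}-y^\top N^{-1}&1\end{pmatrix}.$$
Put $v^2=1+\|N^{-\top}y\|^2$. The column in question has squared norm $w^2/s^2$, and $\|X^{-1}\|_F^2\le2f^2+2w^2v^2/s^2$. Thus
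$$E(R_i^{-1}\mid N,x)\le E\Big(\frac{2f^2s^2}{w^2}+2v^2\,\Big|\,N,x\Big)=\frac{2f^2\sigma_i^2}{w^2}+4f^2.$$
Markov's inequality and (A.4) with $t=16/f^2$ give $P(w\le f/4\mid N)\le e/\sqrt{33}<1/2$. On the event $w>f/4$, Jensen's inequality gives $E(R_i\mid N,x)\ge\{32(\sigma_i^2+f^2)\}^{-1}$. Hence $E(\sigma_i^2+f^2)^{-1}\le64\,ER_i$. Summing (A.5) over $i$ proves the lemma. ∎

**Lemma 4.** *Let $G,G'$ be jointly Gaussian standard matrices with $\operatorname{Cov}(\operatorname{vec}G,\operatorname{vec}G')=uI$, where $0\le u<1$. For all $M,M'$,*
$$\big|\operatorname{Cov}\{\log|\det(M+G)|,\ \log|\det(M'+G')|\}\big|\le C\log\frac1{1-u}.$$

*Proof.* Let $v_k$ be the variance of the degree $k$ Hermite component of $\log|\det(M+G)|$. Put $V_M(u)=\sum_{k\ge1}u^kv_k$. The Ornstein–Uhlenbeck operator with correlation $\sqrt u$ maps this function of $G$ to
$$h\big((M+\sqrt u\,G)/\sqrt{1-u}\big)+\text{constant}.$$
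The expected squared norm of the gradient of this image is $\sum_k ku^kv_k=uV_M'(u)$. By Lemma 3 it is at most $Cu/(1-u)$. Integrating gives $V_M(u)\le C\log\{1/(1-u)\}$. Expanding the covariance in Hermite components and applying the Cauchy–Schwarz inequality bounds it by $\{V_M(u)V_{M'}(u)\}^{1/2}$. ∎

*Proof of Theorem 2.* Write $W=AZ_1B$. Then
$$F_\theta=\log|\det(AB)|+\log|\det(M\sin\theta+G_\theta)|,\qquad G_\theta=Z_0\sin\theta+Z_1\cos\theta.$$
The claim about the law follows from orthogonal invariance. The $G_\theta$ are standard Gaussian with correlation $\cos(\theta-\theta')$. By Lemma 4, the variance of the average of $F_\theta$ over an interval $J\subset[0,\pi/2]$ is at most
$$\frac C{|J|^2}\iint_{J\times J}\log\frac1{1-\cos(\theta-\theta')}\,d\theta\,d\theta'\le C\log\frac e{|J|}.$$
This proves part 1.

The mean of $T_\eta$ is an average of $h(tM)-h(t'M)$. Here $t=\sin\theta\ge1/\sqrt2$ and $t'=\sin\theta'\le\eta$, with $\theta'$ uniform on $[0,\eta]$. Change the singular values one at a time and use (A.2). This gives
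$$h(tM)-h(t'M)=\sum_i\Delta_i,\qquad \Delta_i=E\{\ell(t\sigma_i/w_i)-\ell(t'\sigma_i/w_i)\}\ge0,$$
where each $w_i$ satisfies (A.3).

If $\sigma_i=0$, then $\Delta_i=0$. In all cases (A.1) gives $\Delta_i\le\log(1/t')+C$, whose average is at most $\Lambda+C$. This proves part 2.

If $\sigma_i^2\ge p/\eta^2$, then
$$\frac{w_i^2+t^2\sigma_i^2}{w_i^2+t'^2\sigma_i^2}\ge\frac1{2\eta^2(1+w_i^2/p)},$$
so $\Delta_i\ge\Lambda-C$ by (A.1) and (A.3). This proves part 3 when $\sigma_{K+1}^2\ge p/\eta^2$.

Otherwise we use $P(w_i\le4\sqrt p)\ge1/2$ and (A.1) to get
$$\Delta_i\ge E\int_{1/4}^{1/2}\frac{\sigma_i}{w_i}\,\ell'\Big(\frac{u\sigma_i}{w_i}\Big)du\ge\frac{c\sigma_i^2}{\sigma_i^2+p}.$$
Summing over $i>K$ gives $ET_\eta\ge c\eta^2D_K(M)/p$. This proves part 3 in the remaining case. ∎

### A.3 Proof of Lemma 2

Put $b=\lceil p/2\rceil$. Write $V_j=A_1G_jB$, where $A_1$ is invertible and the $G_j$ are independent standard Gaussian $b\times p$ matrices. Let $H=B\Omega_1B^\top$ have eigenvalues $\omega_1\ge\dots\ge\omega_p$. Put $s=\lfloor b/2\rfloor$ and $t=\lceil\zeta p\rceil$, where $\zeta=1/(4m_2)$. We choose $C_1,m_2,m_1,m_3$ in that order.

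*Step 1.* The constraint is equivalent to
$$m_1^{-1}\sum_{j\in I_1}G_jHG_j^\top\preceq C_1G_0HG_0^\top.\tag{A.6}$$
By (G1) and (G2), multiples of $I$ satisfy it with high probability, for a constant $C_1$ depending only on $\epsilon$.

For $m_1$ large in terms of $\zeta$ and $\epsilon$, we claim that with high probability
$$m_1^{-1}\sum_{j\in I_1}\|P_FG_jP_E\|_F^2\ge\zeta p^2/16\quad\text{whenever }\dim E\cdot\dim F\ge\zeta p^2/4.\tag{A.7}$$
For a fixed pair, the chi-square lower tail shows that the left side exceeds $\zeta p^2/8$ except with probability $e^{-cm_1\zeta p^2}$. The admissible pairs of projections have an operator norm net of mesh $\sqrt\zeta/40$ and size at most $(120/\sqrt\zeta)^{2p^2}$. On the likely event $m_1^{-1}\sum\|G_j\|_F^2\le4p^2$, passing to the net changes the square root of the left side by at most $\sqrt\zeta\,p/10$. A union bound proves (A.7).

Let $E$ be spanned by the top $t$ eigenvectors of $H$. Let $F$ be the orthogonal complement of the image under $G_0$ of the top $s$ eigenvectors. Then $\dim F\ge p/4$. Taking the trace of (A.6) on $F$ gives
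$$\omega_t\zeta p^2/16\le C_1\omega_{s+1}\|G_0\|_F^2.$$
Hence $\omega_t\le C\omega_{s+1}/\zeta$.

*Step 2.* We have $S_1=A_1\tilde SA_1^\top$, where $\tilde S=m_2^{-1}\sum_{j\in I_2}G_jHG_j^\top$. Condition on $H$. It dominates $\omega_{s+1}$ times a projection of rank $s+1\ge b/2$. For $m_2$ large in terms of $\epsilon$ alone, (G1) gives
$$\tilde S\succeq(p\omega_{s+1}/8)I,\qquad m_2^{-1}\sum_{j\in I_2}G_jG_j^\top\preceq2pI.$$
Also, $H$ is dominated by $\omega_tI$ plus a positive semidefinite matrix of rank at most $t-1$. Since $m_2(t-1)\le b/2$, at least $b/2$ eigenvalues of $\tilde S$ are at most $2p\omega_t$. Therefore
$$\operatorname{tr}\tilde S^{-1}/\|\tilde S^{-1}\|\ge b\,\omega_{s+1}/(32\omega_t)\ge c\zeta p.$$

*Step 3.* We have $(B\Omega B^\top)^{-1}=m_3^{-1}\sum_{j\in I_3}G_j^\top\tilde S^{-1}G_j$. Apply (G1) conditionally on $\tilde S$, with $x\le C/(m_3\zeta)$, and take $m_3$ large. ∎

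### A.4 Proof of Proposition 1

Apply Lemma 2 with $\xi=1/4$, and take $m=\lceil Cq/p\rceil$. By (G1), with high probability $A^{-1}SA^{-\top}$ has eigenvalues in $[\kappa/2,2\kappa]$. Put $L=\sqrt\kappa\,S^{-1/2}A$ and $R=B\Omega^{1/2}/\sqrt\kappa$. Their squared singular values lie in $[1/2,2]$.

Condition on $L$ and $R$. Then $\tilde Y=\tilde M+N_0$ and $\tilde W=N_1$, where $\tilde M=LMR$ and $N_0,N_1$ are independent copies of $LZ_0R$. Also $D:=D_K(\tilde M)\ge D_K(M)/4$. With $\mathcal E=N_0^\top N_0-N_1^\top N_1$, Ky Fan's principle gives
$$U=\min_P\big\{\|\tilde MP\|_F^2+2\langle\tilde MP,N_0\rangle+\operatorname{tr}(P\mathcal E)\big\},$$
where $P$ ranges over orthogonal projections of rank $p-K$.

The variable $\operatorname{tr}\mathcal E$ has mean zero and variance at most $Cpq$. By (G1), $\|\mathcal E\|\le C\sqrt{pq}$. So with high probability, for all $P$,
$$|\operatorname{tr}(P\mathcal E)|\le|\operatorname{tr}\mathcal E|+K\|\mathcal E\|\le C\sqrt{pq}.$$
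Under the null some $P$ has $\tilde MP=0$, and therefore $U\le C\sqrt{pq}$.

In general, $\|\tilde MP\|_F^2\ge D$. Write $\tilde M=M_1+M_2$, where $M_1$ is the rank $K$ truncation of the singular value decomposition. The matrix
$$\tilde MP-M_2=M_1P-M_2(I-P)$$
has rank at most $2K$ and Frobenius norm at most $2\|\tilde MP\|_F$. Its columns lie in the column space $F$ of $\tilde M$, which has dimension at most $p$. With high probability, $\|P_FN_0\|\le C\sqrt p$ and $|\langle M_2,N_0\rangle|\le C\sqrt D$. Hence, for all $P$,
$$2|\langle\tilde MP,N_0\rangle|\le C\sqrt p\,\|\tilde MP\|_F\le\tfrac12\|\tilde MP\|_F^2+Cp.$$
Thus $U\ge D_K(M)/8-C\sqrt{pq}$. Taking a common $C$ in the two bounds proves the proposition. ∎

### A.5 A Reduction for the Lower Bounds

Put $p'=p-K$, $q'=q-K$ and $d=np-K$. Let $\mu$ be a $q'\times p'$ matrix with rows $\mu_i$. Let $\xi_i\sim\mathcal N((\mu_i,0),I_d)$ be independent, for $i\le q'$. In the *flag experiment* we observe only the spaces $\mathcal F_i=\operatorname{span}(\xi_1,\dots,\xi_i)$.

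**Lemma 5.** *Suppose that, for $B=I$, some test has level $\alpha$ and power at least $\beta$ on $\{D_K(M)\ge\rho\}$. Then some test in the flag experiment has level $\alpha$ at $\mu=0$ and power at least $\beta$ whenever $\|\mu\|_F^2>\rho$.*

We use the Hunt–Stein theorem in the following form (Lehmann and Romano, 2005, Sections 6.5 and 8.5; Bondar and Milnes, 1981). Suppose a dominated family on a Euclidean space is invariant under a solvable Lie group of affine maps. For every test there is an invariant test whose rejection probability at each parameter lies between the infimum and supremum of the original one over the orbit. Reduction by triangular matrices is classical for Hotelling's problem (Giri, Kiefer and Stein, 1963).

*Proof.* Take $A=\operatorname{diag}(I_K,A')$ with $A'$ invertible and lower triangular, and
$$M=\begin{pmatrix}tI_K&0\\H&\mu\end{pmatrix}.$$
If $\mu=0$, the null holds. For fixed $H$ and $\mu$, we have $D_K(M)\to\|\mu\|_F^2$ as $t\to\infty$, because $H$ is removed by a row operation that tends to the identity.

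Average the test over the first $K$ rows of the data. These rows are independent of the others, and their law depends only on $t$. Take a weak-* limit of the averaged tests along a sequence $t\to\infty$. The limit is a test based on the last $q'$ rows of $(Y,W_1,\dots,W_{n-1})$. For all $A'$ and $H$, it has level $\alpha$ at $\mu=0$ and power at least $\beta$ when $\|\mu\|_F^2>\rho$.

Consider the group generated by translations of the first $K$ columns and left multiplication by invertible lower triangular matrices. It is solvable and leaves $\mu$ unchanged. An invariant test ignores the first $K$ columns. Outside a null set, it depends on the remaining $q'\times d$ matrix only through its flag of row spans. The Hunt–Stein theorem completes the proof. ∎

Let $E$ project onto the first $p'$ coordinates of $\mathbb R^d$. Let $P_i$ project onto $\mathcal F_{i-1}^\perp$, and put $J_i=P_iEP_i$. When $q'\le d$, the rank of $P_i$ is $h_i=d-i+1$. The residuals $e_i=P_i\xi_i$ determine the flag. Under independent priors $\mu_i\sim\mathcal N(0,\tau_iI_{p'})$,
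$$e_i\mid e_1,\dots,e_{i-1}\ \sim\ \mathcal N(0,P_i+\tau_iJ_i).\tag{A.8}$$

Under $\mu=0$, $P_i$ is a uniform random projection. Each diagonal entry has second moment $h_i(h_i+2)/\{d(d+2)\}$. Each off-diagonal entry has second moment $h_i(d-h_i)/\{d(d-1)(d+2)\}$. Since $\operatorname{tr}J_i^2=\|EP_iE\|_F^2$,
$$E_0\operatorname{tr}J_i^2\le p'h_i(h_i+p'+1)/d^2.\tag{A.9}$$

### A.6 Proof of Theorem 1

*Part 1.* Here $d\le q'$. Let only the last row of $\mu$ be nonzero. Then $\mathcal F_{q'}=\mathbb R^d$ almost surely, and the law of the flag does not depend on $\mu$. Apply Lemma 5.

*Part 2.* By part 1 we may assume $d>q'$. The assumption says that $h_{q'}=r+1\le p'$. Hence $J_{q'}$ is almost surely nonsingular on $\mathcal F_{q'-1}^\perp$.

Give the last row of $\mu$ the prior $\mathcal N(0,\tau I)$, and set the other rows to zero. By (A.8), the last step of the flag is the line spanned by a $\mathcal N(0,J_{q'}+P_{q'}/\tau)$ vector. As $\tau\to\infty$, the law of the flag converges in total variation to a law $Q$ that is absolutely continuous with respect to the null law. The prior probability of $\|\mu\|_F^2>\rho$ tends to one.

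For small $\alpha$, absolute continuity forces every level $\alpha$ test to have power at most $1/2$ under $Q$. Lemma 5 gives $\beta_\alpha(\rho)\le1/2$ for every $\rho$.

*Part 3.* The case $(n-1)p\ge q$ follows from Theorem 3, whose proof does not use this part. Suppose $n\ge3$ and $(n-1)p\ge q-K$. We may take $A$ lower triangular and $B$ upper triangular, since this only rotates $M$.

The top $p\times p$ blocks of $W_1$ and $W_2$ are $V_j=A_1G_jB$, with $A_1$ lower triangular. Let $\mathcal U$ be the unit upper triangular factor in the LU decomposition of $V_1$. Let $\mathcal D$ be the diagonal matrix formed from the first row of $V_2\mathcal U^{-1}$. Define $\mathcal U_0$ and $\mathcal D_0$ in the same way from $G_1$ and $G_2$. Uniqueness of the LU decomposition shows that $R=\mathcal U^{-1}\mathcal D^{-1}$ satisfies
$$BR=A_{11}^{-1}\mathcal U_0^{-1}\mathcal D_0^{-1}.$$
So the squared condition number $\chi$ of $BR$ is almost surely finite, and its law is free of parameters.

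Consider
$$T=\min_{\dim F=q-K}\ \max_{0\ne u\in F}\frac{\|R^\top Y^\top u\|^2}{\sum_j\|R^\top W_j^\top u\|^2},$$
where a ratio with zero denominator is $+\infty$. Under the null, choose $F$ with $A^\top F\subset\ker M^\top$. Then $T\le\chi\|Z_0\|^2/\lambda$, where $\lambda$ is the least eigenvalue of a standard Wishart matrix of dimension $q-K$ with $(n-1)p$ degrees of freedom. As $\lambda>0$ almost surely, $T$ is bounded in probability, uniformly over the null.

In general, the Courant–Fischer theorem gives
$$T\ge\chi^{-1}\sigma_{K+1}^2(M+Z_0)\Big/\sum_{j\ge1}\|Z_j\|^2.$$
Since $\sigma_{K+1}^2(M)\ge D_K(M)/p$, this tends to infinity in probability, uniformly as $D_K(M)\to\infty$. ∎

### A.7 Proof of Theorem 3

We have $r\ge p$. Put $s=\min(q,r)$. Since $\psi^2=pq^2(1/q+1/r)$,
$$q\sqrt{p/s}\le\psi\le q\sqrt{2p/s}.\tag{A.10}$$

*Upper bound.* Take $\epsilon=\alpha/2$, and let $C_2$ be as in Proposition 1.

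Suppose $r\le4C_2p$. Apply Lemma 1 with $a=p$. This uses $\lceil q/p\rceil-1\le n-2$ residual matrices, so one remains. Apply the pencil test with error probabilities at most $\epsilon$. The combined test has level $\alpha$, and power at least $1-\alpha$ when $D_K(M)\ge Cq$. By (A.10), $q\le\sqrt{4C_2}\,\psi$.

Suppose $r>4C_2p$. Apply Lemma 1 with $a=\min\{q,\lfloor r/(2C_2)\rfloor\}$. Then $a\ge p$ and $a\ge s/(4C_2)$. The number of remaining residual matrices is at least
$$r/p-2\ge r/(2p)\ge C_2a/p.$$
So Proposition 1 applies to the reduced data. It gives power at least $1-\alpha$ when $(a/q)D_K(M)\ge C\sqrt{ap}$. By (A.10), $D_K(M)\ge C\psi$ suffices.

*Lower bound.* Put $s'=\min(q',r)$. In (A.8), take $\tau_i=\tau$ for the last $s'$ rows and $\tau_i=0$ otherwise. For those rows $h_i\le2r$, so (A.9) gives $E_0\operatorname{tr}J_i^2\le8p'r^2/d^2$.

Let $P_0$ and $P_1$ be the null and mixture laws of the residuals. The chain rule and the inequality $\log(1+x)-x/(1+x)\le x^2/2$ give
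$$\mathrm{KL}(P_0\|P_1)\le\tfrac14\sum_i\tau_i^2E_0\operatorname{tr}J_i^2\le2s'p'\tau^2r^2/d^2.$$
Take $\tau=c_1d/(r\sqrt{s'p'})$. By Pinsker's inequality, the total variation distance is at most $c_1$.

Under the prior, $\|\mu\|_F^2$ has the law of $\tau\chi^2_{s'p'}$. It exceeds $\rho:=c_2\tau s'p'$ with probability at least $1-c_1$, for some $c_2$ depending only on $c_1$. Lemma 5 yields $(1-c_1)\beta_\alpha(\rho)\le\alpha+c_1$. For small $c_1$ this implies $\beta_\alpha(\rho)<1-\alpha$.

Finally, $p'\ge p/(K+1)$, $s'\ge s/(K+1)$, $d\ge np/2$ and $np/r\ge q/s$. Hence
$$\rho=c_1c_2\sqrt{s'p'}\,d/r\ge cq\sqrt{p/s}\ge c\psi.\qquad∎$$

### A.8 Proof of Theorem 4

*No test does better.* Now $d=np$. Fix $\delta_1>\delta$. In (A.8), take
$$\tau_i=\tau(d/h_i)^2,\qquad \tau=\delta_1(1-\gamma)\sqrt{2/(pq)}.$$
The ratios $d/h_i$ are bounded, and $\sum_{i\le q}(d/h_i)^2\sim q/(1-\gamma)$. So $\|\mu\|_F^2/\sqrt{2pq}\to\delta_1$ in prior probability.

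Since $E_0P_i=(h_i/d)I$, (A.9) gives $E_0\|EP_iE-(h_i/d)E\|_F^2\le2p/n$. Hence $E_0|\operatorname{tr}J_i^2-p(h_i/d)^2|=o(p)$, uniformly in $i$. Let $x_{ik}$ be the eigenvalues of $\tau_iJ_i$. Then $\max x_{ik}\to0$ and, in null probability,
$$\tfrac12\sum_{i,k}x_{ik}^2\to v:=\delta_1^2(1-\gamma).$$

The log-likelihood ratio of the residuals is
$$\frac12\sum_{i,k}\Big\{\frac{x_{ik}}{1+x_{ik}}\,g_{ik}^2-\log(1+x_{ik})\Big\}.$$
Under the null, the $g_{ik}$ for row $i$ are independent standard normal given the earlier rows, and the $x_{ik}$ are determined by those rows. By the martingale central limit theorem, the log-likelihood ratio converges in law to $\mathcal N(-v/2,v)$.

The Neyman–Pearson lemma and Le Cam's third lemma bound the limiting power against the mixture by $\Phi(\sqrt v-z_\alpha)$. Apply Lemma 5 and let $\delta_1\downarrow\delta$.

*The bound is attained.* Apply Lemma 2 with $\epsilon,\xi\to0$ slowly enough that it uses $o(n)$ residual matrices. Then $H=B\Omega B^\top/\kappa$ satisfies $\|H-I\|\to0$ in probability, uniformly in $A$ and $B$. Reserve $k=\lfloor\sqrt n\rfloor$ further residual matrices. Use the remaining $m\sim n$ to form $S=(mp)^{-1}\sum_jW_j\Omega W_j^\top$. Define
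$$\mathcal Q(X)=\operatorname{tr}(S^{-1}X\Omega X^\top),\qquad U_0=\mathcal Q(Y)-\frac1k\sum_{j\text{ reserved}}\mathcal Q(W_j).$$

We have $\mathcal Q(AXB)=\operatorname{tr}(\Gamma XHX^\top)$, where $\Gamma=\{(mp)^{-1}\sum_jZ_jHZ_j^\top\}^{-1}$. In the Loewner order, $\Gamma$ lies between $(1\pm o_P(1))\Gamma_0$, where $\Gamma_0=\{(mp)^{-1}\sum_jZ_jZ_j^\top\}^{-1}$.

The Marchenko–Pastur and Bai–Yin theorems (Bai and Silverstein, 2010) give $\|\Gamma_0\|=O_P(1)$ and $q^{-1}\operatorname{tr}\Gamma_0^2\to(1-\gamma)^{-3}$. For each unit vector $u$, $u^\top\Gamma_0u$ has the law of $mp/\chi^2_{mp-q+1}$, which tends to $(1-\gamma)^{-1}$ in $L^1$. Along any sequence of parameters, it follows that
$$\operatorname{tr}(\Gamma MHM^\top)=(1+o_P(1))\frac{\|M\|_F^2}{1-\gamma},\qquad \operatorname{tr}(\Gamma MHZ_0^\top)=O_P(\|M\|_F).$$

Given $\Gamma$ and $H$, the remaining part of $U_0$ is a centered linear combination of independent $\chi_1^2$ variables with weights $O_P(1)$. Its conditional variance is
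$$2(1+1/k)\operatorname{tr}\Gamma^2\operatorname{tr}H^2=(1+o_P(1))\,\frac{2pq}{(1-\gamma)^3}.$$
By Lindeberg's theorem it is asymptotically normal.

Fix $\alpha'<\alpha$, and reject when $U_0>z_{\alpha'}\sqrt{2pq/(1-\gamma)^3}$. This test eventually has level $\alpha$, uniformly in $A$ and $B$. Its worst-case power over $\|M\|_F^2\ge\delta\sqrt{2pq}$ has lower limit at least $\Phi(\delta\sqrt{1-\gamma}-z_{\alpha'})$. Letting $\alpha'\uparrow\alpha$ completes the proof. ∎
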